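# Incremental Maximum Flow in Directed Networks Is NP-Hard to Approximate Within Any Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the incremental maximum flow problem, $q$ new arcs are added to a capacitated network one at a time, and the goal is to maximize the sum of the maximum flow values over all steps. Constant-factor approximations are known for unit capacities, and for the analogous problems on matchings and matroid intersections. We prove that none exists for directed networks with general capacities, unless P = NP. Unless NP has quasi-polynomial time algorithms, even a guarantee of $2^{-c\sqrt{\log\log q}}$ is impossible, for some $c>0$. We also show that the usual upper bound, which optimizes each step separately, can exceed the optimum of such an instance by a factor of $\Omega(\log q/(\log\log q)^2)$. This is tight up to the $\log\log q$ factors.

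## 1 Introduction

A network that is being expanded, or repaired after a disaster, is in use long before the work ends. The order of construction therefore matters. Incremental optimization models this with a ground set $E$ of $q$ elements and a monotone valuation $v:2^E\to\mathbb Z_+$. One seeks an ordering $\sigma:E\to\{1,\dots,q\}$ that maximizes

$$f(\sigma)=\sum_{i=0}^{q}v(\{e\in E:\sigma(e)\le i\}).\tag{1}$$

We write $f_{opt}$ for the maximum. An algorithm has guarantee $\gamma\le1$ if it always achieves at least $\gamma f_{opt}$.

A central example is *incremental maximum flow*. We are given a directed graph with *existing* arcs $E_0$, *potential* arcs $E$, integer capacities, a source $s$ and a sink $t$. Here $v(F)$ is the value of a maximum $s$-$t$ flow on the arcs $E_0\cup F$. Nurre and Sharkey [9] proved that this problem is strongly NP-hard, even if existing arcs have capacity 1 and potential arcs have capacity 3. Kalinowski, Matsypura and Savelsbergh [8] gave heuristics for general capacities, and a guarantee of $2/3$ for unit capacities. Goemans and Unda [6] obtained a guarantee above $0.9$ for a class of discretely convex valuations that includes matchings and matroid intersections. Unda's thesis [11] gives constant guarantees for further classes.

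These results leave open whether the flow problem itself has a constant-factor approximation. The static problem of buying few arcs to support a given flow is very hard to approximate [4, 5], but that hardness does not carry over to (1). For instance, if we can find $q/2$ arcs that support the final flow value, then building them first has guarantee $1/2$, no matter how much smaller the best such set is. To our knowledge, no published result excludes any particular constant guarantee below 1. We exclude all of them.

▶ **Theorem 1.** *Consider incremental maximum flow in directed networks.*

1. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a constant guarantee $\gamma>0$.*
2. *There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$, no polynomial-time algorithm has guarantee $2^{-c\sqrt{\log\log q}}$ for all large $q$.*

*Both statements hold for acyclic networks, with parallel arcs allowed, in which the existing arcs have capacity 1, and the potential arcs have one common capacity and lie on one $s$-$t$ path.*

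The common capacity grows with the instance. The proof uses the directions of the arcs, and we make no claim about undirected networks. All logarithms are to base 2.

The analyses in [6, 8] compare an algorithm with the bound obtained by dropping the requirement that the intermediate solutions be nested:

$$f_{stat}=\sum_{i=0}^q\ \max_{F\subseteq E,\ |F|=i}v(F).$$

For the problems whose guarantees are proved there, nesting thus costs only a constant factor. Our second result, which needs no complexity assumption, shows that for general capacities it can cost almost as much as for an arbitrary monotone valuation.

▶ **Theorem 2.** *Every monotone nonnegative valuation satisfies $f_{stat}\le(1+\ln(q+1))f_{opt}$. There are acyclic directed instances of incremental maximum flow, with $q$ arbitrarily large, for which*

$$f_{stat}\ge\Omega\left(\frac{\log q}{(\log\log q)^2}\right)f_{opt}.$$

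We prove Theorem 1 by gap amplification. Our networks have many widely separated capacity scales, and an ordering essentially decides which groups of arcs to postpone until the flow has reached their scale. Postponing a group earns value, but it may obstruct the flow at lower scales. We use these obstructions to encode a bounded-degree independent set problem, which gives a small gap. We then repeat the encoding, with every component that earns value assembled from copies of the previous instance. Each repetition multiplies the gap by a constant.

Composing an instance with itself is a classical way to amplify hardness; see Berman and Schnitger [3], and Halperin and Krauthgamer [7] for network design. The idea of placing copies of a structure at its own "probes" is borrowed from the Burling-type construction of Pawlik et al. [10] and its weighted analysis by Walczak [12]. We use no result from these four papers.

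Section 2 describes our instances. Section 3 gives the amplification step, and Section 4 analyzes it and proves Theorem 1. Theorem 2 is proved in Section 5.

## 2 A Framework for Hard Instances

### 2.1 Corridors

A *corridor* $G$ consists of a directed path, called the *line*, together with additional forward arcs between its nodes, called *jumps*. The first node of the line is the *entrance* and the last is the *exit*. A jump *passes over* the line arcs between its tail and its head.

Some line arcs are designated as *gates*. Each jump is either a *link* or a *shortcut*. Every gate and every jump has a *level* $\ell(\cdot)\in\{1,\dots,L\}$. We require the following.

**(C1)** Every link $e$ belongs to one gate $g(e)$. It passes over $g(e)$ and has the same level. Every gate has at least one link.

**(C2)** Except as required by (C1), a jump passes only over gates of strictly higher level than its own.

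**(C3)** The links have positive rational weights $w(e)$ with sum 1.

The weight of a gate is the total weight of its links, and $w(R)$ is the total weight of a set $R$ of gates. The *size* of $G$ is the least integer $N\ge2$ such that $G$ has at most $N$ arcs and its weights have a common denominator at most $N$.

One should think of $R$ as the set of postponed gates. We evaluate it in two ways.

For the first, let $G[R,\ell]$ be obtained from $G$ by deleting the gates of $R$ of level greater than $\ell$ and all jumps of level less than $\ell$. A link $e$ *pays* for $R$ if $g(e)\in R$ and the head of $e$ can reach the exit in $G[R,\ell(e)]$. Let $\mathrm{pay}(G,R)$ be the total weight of the paying links, and define

$$\mathrm{up}(G)=\max_R\ \mathrm{pay}(G,R).$$

For the second, call $R$ *safe* if, for every $\ell\in\{1,\dots,L\}$, there is a flow of value 1 from the entrance to the exit that

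- uses no gate of $R$ of level at least $\ell$,
- uses no jump of level less than $\ell$, and
- sends at most $w(e)/w(g(e))$ through each link $e$ of level $\ell$.

The empty set is safe. Define

$$\mathrm{low}(G)=\max\{w(R):R\text{ is safe}\}.$$

Taking $\ell=1$ shows that, if $R$ is safe, the entrance can reach the exit in $G-R$.

### 2.2 From corridors to networks

Let $G$ have size $N$ and $L$ levels, and let $M\ge N$ be an integer. We define a flow instance $I(G,M)$ whose source is the entrance and whose sink is the exit.

- A gate $x$ becomes a path of $\lambda(x)=\lceil w(x)M^{L+1-\ell(x)}\rceil$ potential arcs of capacity $M^L$.
- Every other line arc becomes an existing arc of capacity $M^L$.
- A link $e$ becomes an existing arc of capacity $\lceil M^{\ell(e)}w(e)/w(g(e))\rceil$.
- A shortcut of level $\ell$ becomes an existing arc of capacity $M^\ell$.

Every jump of level $\ell$ has capacity between $M^{\ell-1}$ and $M^\ell$. We may replace each existing arc by parallel unit arcs without changing $v$. The instance then has the form stated in Theorem 1. It has at most $NM^L$ arcs, and $q\ge M$.

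▶ **Lemma 3.** *The instance $I(G,M)$ satisfies*

$$\mathrm{low}(G)\ \le\ \frac{f_{opt}}{M^{L+1}}\ \le\ \mathrm{up}(G)+\frac{6N}{M}.$$

**Proof.** Rewrite (1) as

$$f(\sigma)=v(E)+\sum_{a\in E}v(\{a'\in E:\sigma(a')<\sigma(a)\}).\tag{2}$$

Let $R$ be safe. Build the gates outside $R$ first, and then those of $R$ in order of nondecreasing level. While a gate $x\in R$ of level $\ell$ is being built, the only incomplete gates are gates of $R$ of level at least $\ell$. Multiply the unit flow for level $\ell$ by $M^\ell$. Since the network is acyclic, the result puts at most $M^\ell$ on any arc. It also respects the capacities of the links of level $\ell$, so it is feasible. Thus the arcs of $x$ contribute at least $\lambda(x)M^\ell\ge w(x)M^{L+1}$ to (2). This proves the first inequality.

For the second, fix any ordering $\sigma$ and put $\delta=N/M\le 1$. Let $\varphi(x)$ be the flow value just before the last arc of gate $x$ is built. By (2) and monotonicity,

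$$f(\sigma)\le v(E)+\sum_x\lambda(x)\varphi(x).\tag{3}$$

Define $R=\{x:\varphi(x)>NM^{\ell(x)-1}\}$.

As long as a gate $y$ is incomplete, all flow must use jumps passing over $y$. By (C2), its value is then at most $NM^{\ell(y)}$. Consequently, every $x\in R$ is completed after all gates of lower level.

Take $y\in R$, of level $\ell$, and consider the moment just before $y$ is completed. All gates of $R$ of higher level are still incomplete. Decompose a maximum flow into paths. The paths that use a jump of level less than $\ell$ carry at most $NM^{\ell-1}$. By (C2), every other path passes over $y$ on a link of $y$. It then continues to the exit within $G[R,\ell]$, so that link pays.

Let $p(y)$ be the weight of the paying links of $y$. Rounding up their capacities adds at most $N$ in total, so

$$\varphi(y)\le M^{\ell(y)}\left(\frac{p(y)}{w(y)}+2\delta\right).$$

This also holds for $y\notin R$, by the definition of $R$. Since $w(y)\ge1/N$, we have $\lambda(y)\le(1+\delta)w(y)M^{L+1-\ell(y)}$. Also $v(E)\le NM^L=\delta M^{L+1}$. Substituting in (3) gives

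$$\frac{f(\sigma)}{M^{L+1}}\le\delta+(1+\delta)\big(\mathrm{pay}(G,R)+2\delta\big)\le\mathrm{up}(G)+6\delta.\qquad◀$$

## 3 Gap Amplification for Corridors

Let $H$ be a loopless graph with $n$ vertices and exactly $2n$ edges, where parallel edges are allowed. Let $\alpha(H)$ be its independence number, and put

$$\rho(H)=\frac{4+\alpha(H)/n}{5}.$$

The next theorem essentially multiplies both values of a corridor by $\rho(H)$.

▶ **Theorem 4.** *Let $G$ be a corridor of size $N$ with $L$ levels, and let $m\ge1$ be an integer. From $G$, $H$ and $m$ one can construct a corridor $G'$ of size $O(mnN^{3m+1})$ with $2mL+1$ levels, in time polynomial in these bounds, such that*

1. $\mathrm{low}(G')\ge\rho(H)\,\mathrm{low}(G)$, *and*
2. $\mathrm{up}(G')\le\rho(H)\,\nu+\sqrt{\nu/m}$ *for every $\nu\ge\mathrm{up}(G)$.*

We give the construction here and prove the two inequalities in Section 4.

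A *piece* is a corridor whose weights have been rescaled, or a single node. Pieces are put *in series* by joining the exit of each to the entrance of the next with a line arc that is not a gate.

To *insert* a piece $K$ into a line arc $(a,b)$ of a host corridor, we replace that arc by an arc from $a$ to the entrance of $K$, the piece $K$, and an arc from the exit of $K$ to $b$. The jumps of the host keep their endpoints. We use two versions of this operation.

- *Insertion in front of a gate $(a,b)$.* The second new arc takes the role of the gate. We say that $K$ is attached to $a$.
- *Insertion at a node $b$.* Here $(a,b)$ is the line arc entering $b$. If it is a gate, the first new arc takes its role. We say that $K$ is attached to $b$.

Several pieces to be inserted at the same place are first put in series. Contracting the inserted pieces into the nodes to which they are attached restores the host.

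Let $\Lambda$ be the set of links of $G$. For a word $\pi=e_1\cdots e_i$ over $\Lambda$, put $w(\pi)=w(e_1)\cdots w(e_i)$. Then $w$ is a probability distribution on $\Omega=\Lambda^m$ under which the letters are independent.

### 3.1 Banks

A bank is a corridor in which earning value forces a proportional share of certain nodes to be cut off from the exit. We define a piece $B(\pi)$ for every word $\pi$ of length at most $m$.

If $|\pi|=m$, then $B(\pi)$ is a single node, called *probe* $\pi$. If $|\pi|=i<m$, take a copy of $G$, raise its levels by $iL$, and multiply its weights by $w(\pi)/m$. For each $e\in\Lambda$, insert $B(\pi e)$ in front of the gate $g(e)$ of this copy. The result is $B(\pi)$.

The *bank* $B$ is the piece of the empty word. Inserted pieces have higher levels than their host, so (C2) holds. The copies of $G$ at each of the $m$ depths have total weight $1/m$. Hence $B$ is a corridor with $mL$ levels.

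### 3.2 The test corridor

The *test* $T$ encodes $H$. Take a bank $B_{h,p}$ for every edge $h$ of $H$ and every $p\in\Omega$, and a bank $B_u$ for every vertex $u$. Put them in series, with the vertex banks last, and raise all their levels by 1. Multiply the weights of $B_{h,p}$ by $w(p)/(3n)$, and those of $B_u$ by $1/(3n)$.

For each edge $h=uu'$ and each $p\in\Omega$, add two shortcuts of level 1 from every probe of $B_{h,p}$. One goes to probe $p$ of $B_u$, and the other goes to probe $p$ of $B_{u'}$. The result is a corridor with $mL+1$ levels.

The probes of the edge banks are the *landing nodes* of $T$. If $z$ is probe $p'$ of $B_{h,p}$, let

$$\tau(z)=\frac{w(p)\,w(p')}{2n}.$$

This is a probability distribution on the landing nodes.

### 3.3 The amplified corridor

We now nest further copies of $G$, so that links from $m$ different depths must pass through the same tests. We define a piece $D(\pi)$ for every word $\pi$ of length at most $m$.

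For $\omega\in\Omega$, the piece $D(\omega)$ is a copy $T_\omega$ of $T$, with levels raised by $mL$ and weights multiplied by $3w(\omega)/5$.

If $|\pi|=i<m$, take a copy of $G$ and raise its levels by $iL$. We obtain $D(\pi)$ by doing the following for each link $e$ of this copy.

1. Insert $D(\pi e)$ at the head of $e$.
2. For each $\omega\in\Omega$ that begins with $\pi e$, add a *return shortcut* of level $(i+1)L$ from the exit of $T_\omega$ to the head of $e$.
3. For each such $\omega$ and each landing node $z$ of $T_\omega$, add a link from the tail of $e$ to $z$. It belongs to $g(e)$ and has weight $2w(\omega)\tau(z)/(5m)$. These links are the *replacements* of $e$.
4. Delete $e$.

Let $G'$ be the piece of the empty word.

A replacement of $e$ passes over the same gates of the host as $e$ did, and a return shortcut passes over no gate of the host. All gates of the inserted pieces have level greater than $(i+1)L$. Hence (C1) and (C2) hold. The replacements of $e$ have total weight $2w(\pi)w(e)/(5m)$. So all replacements together have weight $2/5$, and the tests have weight $3/5$. This gives (C3).

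There are $2mL+1$ levels. A bank has $O(N^{m+1})$ arcs, a test has $O(nN^{2m+1})$, and $G'$ has $O(mnN^{3m+1})$. If $d\le N$ is a common denominator for the weights of $G$, then $5mnd^{3m}$ is one for $G'$. This proves the size bound, and the bound on the construction time follows.

## 4 Analysis

Fix $\nu\ge\mathrm{up}(G)$ and put $\eta=\sqrt{\nu/m}$. Expectations over $\Omega$ are taken with respect to $w$. The reason for nesting to depth $m$ is the following estimate, which we prove in the appendix.

▶ **Lemma 5.** *Let $X_1,\dots,X_m:\Omega\to\{0,1\}$, where $X_i$ depends only on the first $i$ letters and $\mathbb E[X_i\mid e_1,\dots,e_{i-1}]\le\nu$. Let $\bar X=\frac1m\sum_iX_i$. Then every $Y:\Omega\to[0,1]$ satisfies*

$$\mathbb E[\bar XY]\le\nu\,\mathbb E[Y]+\eta.$$

We also need to know that nesting does not create new paying links. Below, a set of gates of a corridor is tacitly restricted to whichever piece we are considering.

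▶ **Lemma 6.** *Let $K$ be a piece $B(\pi)$ of $B$, a bank of $T$, or a piece $D(\pi)$ of $G'$. Suppose that a link $e'$ of $K$ pays for $R$ in the surrounding corridor.*

1. *The link $e'$ pays for $R$ in $K$.*
2. *Suppose that $K$ is $B(\pi)$ or $D(\pi)$ with $|\pi|<m$, and that $e'$ is the link $e$ of its host copy of $G$, or a replacement of it. Let $R_\pi$ be the set of gates of $G$ whose copies in this host lie in $R$. Then $e$ pays for $R_\pi$ in $G$.*

**Proof.** Consider the jumps that start in $K$ but are not part of $K$. For $B(\pi)$ in $B$ there are none. For a bank of $T$ they have level 1. For $D(\pi)$ they are return shortcuts of level at most $|\pi|L$. In each case their levels are below $\ell(e')$. A path witnessing that $e'$ pays therefore stays in $K$ until it reaches the exit of $K$. This proves the first statement.

For the second, contract the pieces inserted in the host. Their arcs, and the return shortcuts added to this host, become loops. Each replacement becomes the link that it replaced. The path within $K$ thus becomes a walk from the head of $e$ to the exit in $G[R_\pi,\ell(e)]$. ◀

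### 4.1 The upper bound

Given a set $R$ of gates of a bank $B$, call a probe *blocked* if it cannot reach the exit in $B-R$.

▶ **Lemma 7.** *For every $R$, we have $\mathrm{pay}(B,R)\le\nu\Pr_p[\,p\text{ is blocked}\,]+\eta$.*

**Proof.** For $p=e_1\cdots e_m$, let $X_i(p)$ indicate that $e_i$ pays for $R_{e_1\cdots e_{i-1}}$ in $G$. Its conditional expectation given the earlier letters is $\mathrm{pay}(G,R_{e_1\cdots e_{i-1}})\le\nu$. Lemma 6 and the choice of weights give $\mathrm{pay}(B,R)\le\mathbb E[\bar X]$.

If $X_i(p)=1$, then $p$ lies in one of the pieces inserted in front of a gate of $R$. Every jump of $B$ that starts in those pieces also ends in them, so $p$ is blocked. Hence $\bar X=\bar XY$, where $Y$ is the indicator of being blocked. Now apply Lemma 5. ◀

For a set $R$ of gates of $T$, let $\mathrm{open}(T,R)$ be the $\tau$-measure of the landing nodes that can reach the exit in $T-R$.

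▶ **Lemma 8.** *For every $R$,*

$$\tfrac35\,\mathrm{pay}(T,R)+\tfrac25\,\nu\,\mathrm{open}(T,R)\le\rho(H)\,\nu+\tfrac35\,\eta.$$

**Proof.** Let $\chi_u(p)\in\{0,1\}$ indicate that probe $p$ is blocked in $B_u$. Let $\beta_{h,p}$ be the measure of the blocked probes of $B_{h,p}$. Both refer to the bank on its own, without the shortcuts of level 1. By Lemmas 6 and 7,

$$3n\,\mathrm{pay}(T,R)\le\nu\,\mathbb E_p\Big[\sum_u\chi_u(p)+\sum_h\beta_{h,p}\Big]+3n\eta.\tag{4}$$

Let $h=uu'$. A path in $T-R$ from a blocked probe of $B_{h,p}$ must leave this bank by a shortcut to probe $p$ of $B_u$ or of $B_{u'}$. A vertex bank can be left only through its exit. So if $\chi_u(p)=\chi_{u'}(p)=1$, no blocked probe of $B_{h,p}$ reaches the exit of $T$. Therefore

$$2n\,\mathrm{open}(T,R)\le\mathbb E_p\sum_{h=uu'}\big(1-\beta_{h,p}\,\chi_u(p)\chi_{u'}(p)\big).\tag{5}$$

For $\beta\in[0,1]$ and $\chi\in\{0,1\}$ we have $\beta+1-\beta\chi\le2-\chi$. Adding $\nu$ times (5) to (4) thus gives

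$$3n\,\mathrm{pay}(T,R)+2n\nu\,\mathrm{open}(T,R)\le\nu\,\mathbb E_p\Big[4n+\sum_u\chi_u(p)-\sum_{h=uu'}\chi_u(p)\chi_{u'}(p)\Big]+3n\eta.$$

The size of a vertex set minus the number of edges it spans is at most $\alpha(H)$, since deleting one endpoint of each such edge leaves an independent set. So the bracket is at most $4n+\alpha(H)$. Dividing by $5n$ completes the proof. ◀

**Proof of Theorem 4, part 2.** Fix a set $R$ of gates of $G'$. For $\omega=e_1\cdots e_m$, let $X_i(\omega)$ indicate that $e_i$ pays for $R_{e_1\cdots e_{i-1}}$ in $G$, where we now refer to the host of $D(e_1\cdots e_{i-1})$. Let $Y(\omega)=\mathrm{open}(T_\omega,R)$.

Suppose that the replacement of $e_i$ in this host ending at $z\in T_\omega$ pays. Then $X_i(\omega)=1$ by Lemma 6. Moreover, all gates of $T_\omega$ have higher level than this link, and $T_\omega$ can be left only through its exit. So $z$ reaches that exit in $T_\omega-R$. By Lemma 5, the paying replacements have total weight at most

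$$\tfrac25\,\mathbb E[\bar XY]\le\tfrac25\,\nu\,\mathbb E[Y]+\tfrac25\,\eta.$$

Let $R_\omega$ be the set of gates of $T$ whose copies in $T_\omega$ lie in $R$. By Lemma 6, the paying links inside the tests have total weight at most $\frac35\,\mathbb E[\mathrm{pay}(T,R_\omega)]$. Adding the two bounds and applying Lemma 8 to each $R_\omega$ gives $\mathrm{pay}(G',R)\le\rho(H)\nu+\eta$. ◀

### 4.2 The lower bound

**Proof of Theorem 4, part 1.** Let $R$ be safe in $G$, and let $S$ be a maximum independent set of $H$. Form $R'$ by taking the gates of $R$ in every copy of $G$, except for the copies inside the banks $B_u$ with $u\notin S$. Writing $w'$ for the weights of $G'$, we have

$$w'(R')=\Big(\frac25+\frac35\cdot\frac{2n+|S|}{3n}\Big)w(R)=\rho(H)\,w(R).$$

It remains to show that $R'$ is safe. Call a piece *passable* if it contains a path from its entrance to its exit that avoids $R'$.

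*Banks are passable.* In a bank $B_u$ with $u\notin S$, we can follow the line. In any other bank we use induction, starting from the probes. A path of $G$ from entrance to exit *lifts* to $B(\pi)$: follow it in the host, and cross each inserted piece encountered along a path avoiding $R'$. Lifting a path of $G-R$ shows that $B(\pi)$ is passable.

*Tests are passable, also from each landing node.* The first claim holds because a test is a series of banks. For the second, consider a landing node in $B_{h,p}$. Some endpoint $u$ of $h$ is not in $S$. Take the shortcut to $B_u$, follow the line to the exit of $B_u$, and cross the remaining banks. This path avoids $R'$.

*The pieces $D(\pi)$ are passable.* We use induction, starting from the tests. We lift a path of $G$ as before, except when it uses a link $e$. In that case we choose a replacement of $e$ at random, with probability proportional to its weight. From its head we go to the exit of the test, avoiding $R'$, and then take the return shortcut to the head of $e$. Lifting a path of $G-R$ shows that $D(\pi)$ is passable.

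In both kinds of lift, the portions added to the original path avoid $R'$. The links in these portions have levels above all levels of the host. The shortcuts in them have level at least the top level of the host.

Now fix a level $\ell$ of $G'$. Suppose first that $\ell=mL+1$. No link has this level, and all gates of level at least $\ell$ lie in the tests. Follow the line outside the tests, and cross each test along a path avoiding $R'$. This gives the required unit flow.

For any other $\ell$, consider all pieces $B(\pi)$ or $D(\pi)$ of $G'$ whose host has $\ell$ in its range of $L$ levels. They are disjoint, and they contain all gates of level at least $\ell$. Follow the line outside them, and also inside those that lie in a bank $B_u$ with $u\notin S$.

In each remaining piece, take the unit flow certifying the safety of $R$ at the corresponding level of $G$. Decompose it into paths and lift each path, averaging over the random choices. The resulting flow uses no gate of $R'$ of level at least $\ell$, and no jump of level less than $\ell$. In a bank, the ratios $w(e)/w(g(e))$ are unchanged by rescaling. In $D(\pi)$, a replacement $e'$ of $e$ at level $\ell$ carries at most

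$$\frac{w(e)}{w(g(e))}\cdot\frac{w'(e')}{2w(\pi)w(e)/(5m)}=\frac{w'(e')}{w'(g(e'))}.$$

Hence $R'$ is safe. ◀

### 4.3 Iterating the construction

We use the following consequence of the PCP theorem [1]; see Berman and Karpinski [2]. There are rational constants $0<\alpha_0<\alpha_1<1$ such that, for $n$-vertex graphs $H$ of maximum degree 3, it is NP-hard to distinguish $\alpha(H)\ge\alpha_1n$ from $\alpha(H)\le\alpha_0n$. By repeating edges we may assume that $H$ has exactly $2n$ edges.

**Proof of Theorem 1.** Put

$$\rho_0=\frac{4+\alpha_0}5,\qquad\rho_1=\frac{4+\alpha_1}5,\qquad r=\frac{\rho_0+\rho_1}2.$$

Let $G^{(0)}$ consist of one gate and one parallel link, both of level 1. Then $\mathrm{low}(G^{(0)})=\mathrm{up}(G^{(0)})=1$. For $j=0,\dots,k-1$, obtain $G^{(j+1)}$ from $G^{(j)}$ and $H$ by Theorem 4, with

$$m_j=\big\lceil(r-\rho_0)^{-2}\,r^{-j}\big\rceil.$$

If $\alpha(H)\ge\alpha_1n$, then $\mathrm{low}(G^{(k)})\ge\rho_1^k$. If $\alpha(H)\le\alpha_0n$, then $\mathrm{up}(G^{(j)})\le r^j$ for all $j$. This follows by induction, because

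$$\rho_0r^j+\sqrt{r^j/m_j}\le\rho_0r^j+(r-\rho_0)r^j=r^{j+1}.$$

Let $N_j$ and $L_j$ be the size and the number of levels of $G^{(j)}$. Put $M=\lceil6N_kr^{-k}\rceil$, and consider $I(G^{(k)},M)$. By Lemma 3, the quantity $f_{opt}/M^{L_k+1}$ is at least $\rho_1^k$ in the first case and at most $2r^k$ in the second. The value of an ordering can be computed in polynomial time. So any algorithm whose guarantee exceeds

$$2\,(r/\rho_1)^k\tag{6}$$

distinguishes the two cases.

We now bound the size. We have $m_j=2^{O(j+1)}$, $L_{j+1}\le3m_jL_j$, and $\log(nN_{j+1})=O(m_j)\log(nN_j)$. Hence $L_k=2^{O(k^2)}$ and $\log N_k=2^{O(k^2)}\log n$. There is therefore an absolute constant $C$ such that, for all $k\ge1$ and $n\ge 2$, the size of the instance and the time to construct it are at most

$$n^{2^{Ck^2}}.$$

For part 1, choose a constant $k$ for which (6) is less than $\gamma$. The reduction then runs in polynomial time.

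For part 2, take $k=\lfloor\sqrt{\log\log n}\rfloor$. The reduction runs in time $2^{(\log n)^{O(1)}}$, and

$$\log\log q\le Ck^2+\log\log n\le(C+4)k^2.$$

Choose $c>0$ with $c\sqrt{C+4}<\log(\rho_1/r)$. Then $2^{-c\sqrt{\log\log q}}$ exceeds (6) for all large $n$. Finally, $q\ge M$ tends to infinity with $n$. ◀

## 5 The Gap to the Static Bound

**Proof of Theorem 2.** Building a set $F$ of size $i$ first shows that $f_{opt}\ge(q-i+1)v(F)$. Summing over $i$ gives $f_{stat}\le f_{opt}\sum_{j=1}^{q+1}1/j$, which proves the first statement.

For the second, fix $L\ge2$ and let $K=4L$. We define a piece for each binary word $\pi$ of length at most $L$. If $|\pi|=L$, the piece is a single node, called a *leaf*. Otherwise its line consists of the following, in order:

- a new node $a_\pi$ and an arc leaving it that is not a gate,
- the piece of $\pi0$,
- a gate $x_\pi$ of level $|\pi|+1$,
- the piece of $\pi1$.

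The links of $x_\pi$ go from $a_\pi$ to all leaves that begin with $\pi1$.

We turn the piece of the empty word into a network. A link of level $\ell$ has capacity $K^\ell$. A gate $x$ of level $\ell$ is a path of $\lambda(x)=K^{L+1-\ell}$ potential arcs. All other arcs are existing arcs, and all arcs on the line have capacity $K^L$.

The links of a gate of level $\ell$ have total capacity $\theta_\ell=2^{L-\ell}K^\ell$. Since $\theta_{\ell+1}=2L\theta_\ell$, we have $\sum_{j<\ell}\theta_j\le\theta_\ell/L$. Level $\ell$ has $q_\ell=2^{\ell-1}K^{L+1-\ell}$ potential arcs, so $K^L\le q\le2K^L$. Put

$$Z=\sum_{\ell=1}^Lq_\ell\theta_\ell=L\,2^{L-1}K^{L+1}.$$

If only arcs of level $\ell$ are missing, the line and the links of level $\ell$ carry a flow of value $\theta_\ell$. With $q_{L+1}=0$, this gives

$$f_{stat}\ge\sum_{\ell=1}^L(q_\ell-q_{\ell+1})\theta_\ell\ge Z/2.\tag{7}$$

Now fix an ordering $\sigma$. Define $\varphi$ as in Lemma 3, and let $R=\{x:\varphi(x)>\theta_{\ell(x)}/L\}$. Every link passing over $x_\pi$ starts at $a_{\pi'}$ for some prefix $\pi'$ of $\pi$. So the flow is at most $\theta_\ell/L$ while any gate of level less than $\ell$ is incomplete. As before, every gate of $R$ is therefore completed after all gates of lower level.

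Call the link from $a_\pi$ to the leaf $z$ *live* if $x_\pi\in R$ and there is no word $\pi'$ longer than $\pi$ such that $x_{\pi'}\in R$ and $z$ begins with $\pi'0$. If there is such a $\pi'$, then $x_{\pi'}$ is incomplete just before $x_\pi$ is completed. Every link over $x_{\pi'}$ starts before $z$, so $z$ cannot reach the sink at that moment. It follows that every gate $x$ of level $\ell$ satisfies

$$\varphi(x)\le\theta_\ell/L+K^\ell\cdot(\text{number of live links of }x).\tag{8}$$

To count the live links, reveal a uniformly random leaf $z$ one bit at a time. Record the next bit whenever the current prefix $\pi$ has $x_\pi\in R$. The number of live links ending at $z$ is the length of the final run of ones in this record.

Whether a bit is recorded depends only on earlier bits, and at most $L$ bits are recorded. So the record contains a run of $j$ ones with probability at most $L2^{-j}$. The expected number of live links ending at $z$ is thus at most

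$$\sum_{j\ge1}\min(1,L2^{-j})\le\log L+2.$$

Since $v(E)\le2K^L\le Z/L$, inequalities (3) and (8) give

$$f(\sigma)\le\frac{2Z}L+K^{L+1}2^L(\log L+2)=\frac{Z\,(2\log L+6)}L.$$

Together with (7), this shows that $f_{stat}/f_{opt}\ge L/(4\log L+12)$. The theorem follows because $L=\Theta(\log q/\log\log q)$. ◀

## A Averaging over the Depths

**Proof of Lemma 5.** Let $P_i=\mathbb E[X_i\mid e_1,\dots,e_{i-1}]$, so that $0\le P_i\le\nu$. The variables $X_i-P_i$ are martingale differences. They are therefore orthogonal, and

$$\mathbb E[(X_i-P_i)^2]=\mathbb E[P_i(1-P_i)]\le\nu.$$

Their average $\Delta=\frac1m\sum_i(X_i-P_i)$ thus satisfies $\mathbb E[\Delta^2]\le\nu/m$. Pointwise, $\bar X\le\nu+\Delta$. Since $0\le Y\le1$, the Cauchy–Schwarz inequality gives

$$\mathbb E[\bar XY]\le\nu\,\mathbb E[Y]+\mathbb E|\Delta|\le\nu\,\mathbb E[Y]+\sqrt{\nu/m}.\qquad◀$$
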